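\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ow}{\bar w}
\newcommand{\oy}{\bar y}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

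\title{Scenario Complexity of the Coderivative Stability Criterion for Stochastic Constraint and Variational Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many scenarios are needed to retain the Lipschitzian stability that the coderivative criterion of Mordukhovich and P\'erez-Aros guarantees for stochastic systems. We consider single-valued integrands with a common Lipschitz constant, at most $d$ decision variables and $d$ constraints, and sample averages centered at the reference solution. Suppose that the criterion holds with condition number at most $\kappa$. For $\kappa\ge240$ and $\alpha\le1/40$, the worst-case sample size beyond which stability is inherited with probability $1-\alpha$ has the exact order $\kappa^3+\kappa^2(d+\log(1/\alpha))$. The cubic term is caused by atoms and is absent for nonatomic measures. It is attained by one piecewise linear inequality in one decision variable, for which, when $\kappa$ is large, no statistical test can verify stability from fewer than $c\kappa^3/\log\kappa$ samples. If the scenarios and their weights may be chosen freely and $d\ge C\log\kappa$, the worst-case number of scenarios has the exact order $\kappa^2d$.
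\end{abstract}

\section{Introduction}

Constraints and equilibrium conditions involving expectations are rarely solved in their original form. The underlying measure is replaced by finitely many scenarios, and it is the resulting system whose solutions are computed and then examined under changes of the parameters. A stability theorem for the original system is therefore most useful when it extends to approximations of moderate size.

Mordukhovich and P\'erez-Aros \cite{mp} obtained conditions for the {\em Lipschitzian stability} of the solution maps
\begin{equation}\label{sys}
S(x):=\Big\{z\in\R^q\;\Big|\;0\in\int_T\Phi_t(x,z)\,\mu(dt)+G(x,z)\Big\},
\end{equation}
which cover stochastic constraint systems and stochastic variational inequalities. They combined the coderivative characterization from \cite{m93} with the Leibniz rules of \cite{mp21}. Their criterion requires that an adjoint inclusion, built from the Aumann integral of the limiting coderivatives of the scenarios, have only the trivial solution. The measure may have {\em atoms}. The integral can then be nonconvex, and the criterion is sharper than its convexified counterpart. Its conclusion, however, concerns the exact measure only.

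Approximation of the measure in \eqref{sys} has been studied mainly with regard to convergence of solutions; see \cite{css,gor,lrx}. The limit theorems for random sets and subdifferentials in \cite{av,le,sx} deal with convex or convexified values, and the rates in \cite{dd} with weakly convex functions. Closest to our question are two papers by Tian and Royset. In \cite{tr1} they show that uniform laws of large numbers for subdifferentials can fail. In \cite{tr2} they prove, under separability or definability assumptions, that sample averages converge in the Lipschitz pseudometric, a mode of convergence that preserves metric regularity. They also show that this convergence can be arbitrarily slow for piecewise affine integrands on a countable space. We are not aware of earlier sample size bounds, upper or lower, under the criterion of \cite{mp}.

Our aim is to find {\em how far the conclusion of \cite{mp} can be strengthened} in this direction. We take single-valued integrands with a common Lipschitz constant and center the sample averages at the reference solution. Let $d$ bound the numbers of decision variables and of constraints. Let $\kappa$ bound the {\em condition number}, which is the Lipschitz constant divided by the margin with which the criterion holds. We prove for $\kappa\ge240$ and $\alpha\le1/40$ that the worst-case sample size beyond which stability is inherited with probability $1-\alpha$ is, up to absolute constants,
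\[
\kappa^3+\kappa^2\big(d+\log(1/\alpha)\big).
\]
The second term has the usual Monte Carlo form and is the whole answer for nonatomic measures. The {\em cubic term} comes from the nonconvexity that the criterion exploits on atoms. Thus a system with finitely many scenarios can require more samples than any nonatomic system with the same dimensions and condition number.

Section~\ref{sec:pre} recalls the criterion and introduces its margin. In Section~\ref{sec:upper} we prove a {\em cube-root estimate} for empirical nonconvex Aumann integrals and deduce all the upper bounds. The main step adapts Cassels' random rounding \cite{cas} so that only the mass on which two measures disagree is rounded.

Section~\ref{sec:atoms} presents a piecewise linear {\em constraint system} that attains the cubic term. It also shows that for large $\kappa$ this cost is incurred, up to a logarithm, by every statistical test of stability. Section~\ref{sec:eq} constructs {\em stochastic equations} that attain the quadratic term and, for $d\ge C\log\kappa$, defeat every choice of fewer than $c\kappa^2d$ scenarios and weights. Section~\ref{sec:sharp} combines these results and describes their dependence on the mass of the largest atom.

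\section{Preliminaries from variational analysis and set-valued integration}\label{sec:pre}

This section fixes the setting and states the results that we borrow. The letters $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means that $cb\le a\le Cb$. Norms are Euclidean unless indicated otherwise, $\B$ is the closed unit ball, and $a_+:=\max\{a,0\}$. The inequalities of Hoeffding, Efron--Stein, McDiarmid and Dudley are used in their standard forms; see \cite{blm}.

\subsection{Lipschitzian stability and Aumann integrals}

We write $\partial$ and $D^*$ for the limiting subdifferential and coderivative \cite{rw}. A multifunction $S\colon\R^n\rightrightarrows\R^q$ is {\em Lipschitz-like} around $\ow=(\bar x,\bar z)\in\gph S$ if there are $\beta\ge0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar z$ such that
\[
S(x)\cap V\subseteq S(x')+\beta\|x-x'\|\B\quad\text{for all }x,x'\in U.
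\]
Our examples violate this property in a strong way. We say that $S$ {\em breaks down} near $\ow$ if every neighborhood of $\ow$ contains a point $(x,z)\in\gph S$ for which there are a neighborhood $V$ of $z$ and parameters $x_k\to x$ with $S(x_k)\cap V=\emptyset$.

Let $\nu$ be a probability measure on a Polish space $T$, and write $\nu_t:=\nu(\{t\})$. Let $t\mapsto K_t$ be measurable with nonempty compact values in $\ell\B\subset\R^q$. The {\em Aumann integral} $\int K_t\,\nu(dt)$ consists of the integrals of all measurable selections. It is the sum of the compact set $\sum_t\nu_tK_t$ and of the integral over the nonatomic part, which is compact and convex \cite{aum}. Its support function is the integral of the support functions of the sets $K_t$.

Put $\exc(A,A'):=\sup_{a\in A}\dist(a,A')$, and let $\haus$ denote the Hausdorff distance. The Shapley--Folkman--Starr theorem \cite{cas,starr} gives
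\begin{equation}\label{sfs}
\exc\Big(\co\int K_t\,\nu(dt),\int K_t\,\nu(dt)\Big)\le\ell\sup_{A\subseteq T,\ |A|\le q}\Big(\sum_{t\in A}\nu_t^2\Big)^{1/2}.
\end{equation}
The case of infinitely many atoms follows from the finite one by truncation.

\subsection{The coderivative criterion and its margin}

Consider \eqref{sys} with $\Phi_t\colon\R^n\times\R^q\to\R^m$ and $G\colon\R^n\times\R^q\rightrightarrows\R^m$ near a point $\ow=(\bar x,\bar z)$. Our {\em standing assumptions} are the following.
\begin{itemize}
\item[\bf(A1)] $\mu$ is a completed Borel probability measure on a Polish space $T$.
\item[\bf(A2)] $\Phi$ is measurable in $t$, the integral $\oy:=\int\Phi_t(\ow)\,\mu(dt)$ exists, and all the mappings $\Phi_t$ are Lipschitz with a constant $\ell>0$ on a common neighborhood of $\ow$.
\item[\bf(A3)] $G$ has closed graph, $-\oy\in G(\ow)$, and $(x^*,0)\in D^*G(\ow,-\oy)(0)$ only for $x^*=0$.
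\end{itemize}
Call a probability measure $\nu$ {\em admissible} if it equals $\mu$ or has finite support. For such $\nu$ define
\begin{equation}\label{Snu}
S_\nu(x):=\Big\{z\;\Big|\;0\in\oy+\int\big(\Phi_t(x,z)-\Phi_t(\ow)\big)\,\nu(dt)+G(x,z)\Big\},
\end{equation}
so that $S_\mu=S$. The centering keeps $\ow$ a solution, which is needed since the criterion is imposed at this point only. If $\Phi_t(x,z)=H_t(z)-x$ and $G$ does not depend on $x$, the centering merely translates the parameter. In all our examples $\Phi_t(\ow)=0$, so it has no effect there. The symbol $\hmu$ stands for the empirical measure of $N$ independent draws from $\mu$.

Put $J_\nu(y^*):=\int\partial\la y^*,\Phi_t\ra(\ow)\,\nu(dt)$. The first assertion below is the single-valued case of \cite[Theorem~5.2]{mp}, applied to $\nu$. The second follows from the first by (A3) and the Mordukhovich criterion \cite[Theorem~9.40]{rw}.

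\begin{proposition}\label{prop:mp}
Let $\nu$ be admissible. If $0\in J_\nu(y^*)+D^*G(\ow,-\oy)(y^*)$ only for $y^*=0$, then every $x^*\in D^*S_\nu(\ow)(z^*)$ satisfies $(x^*,-z^*)\in J_\nu(y^*)+D^*G(\ow,-\oy)(y^*)$ for some $y^*$. In particular, $S_\nu$ is Lipschitz-like around $\ow$ provided that
\begin{equation}\label{crit}
(x^*,0)\in J_\nu(y^*)+D^*G(\ow,-\oy)(y^*)\ \Longrightarrow\ y^*=0.
\end{equation}
\end{proposition}

For $G$ independent of $x$, condition \eqref{crit} is the one in \cite[Theorem~5.3(i)]{mp}. Constraint systems correspond to $G=-\mathcal K$ on a set $\mathcal O$ and $G=\emptyset$ elsewhere. For them, \eqref{crit} and the last part of (A3) together are equivalent to the conditions for the Lipschitz-like property in \cite[Corollary~4.4]{mp}.

To quantify \eqref{crit}, let $K_t(y^*)$ and $W(y^*)$ be the projections onto $\R^q$ of $\partial\la y^*,\Phi_t\ra(\ow)$ and of $D^*G(\ow,-\oy)(y^*)$, respectively. The sets $K_t(y^*)$ are nonempty, compact, and measurable in $t$ \cite[Lemma~2.1]{mp}. By the subdifferential sum rule,
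\begin{equation}\label{Klip}
K_t(y^*)\subseteq\ell\|y^*\|\B\quad\text{and}\quad\haus\big(K_t(y_1^*),K_t(y_2^*)\big)\le\ell\|y_1^*-y_2^*\|,
\end{equation}
and the same holds before projecting. Define $I_\nu(y^*):=\int K_t(y^*)\,\nu(dt)$ and the {\em margin}
\[
\sigma(\nu):=\inf\big\{\|v+w\|\;\big|\;\|y^*\|=1,\ v\in I_\nu(y^*),\ w\in W(y^*)\big\}.
\]
The {\em condition number} of the system is $\ell/\sigma(\mu)$. For admissible $\nu$ and $\rho$, the triangle inequality gives
\begin{equation}\label{margin}
\sigma(\nu)\ge\sigma(\rho)-\sup_{\|y^*\|=1}\exc\big(I_\nu(y^*),I_\rho(y^*)\big).
\end{equation}

\begin{lemma}\label{lem:margin}
Criterion \eqref{crit} holds if and only if $\sigma(\nu)>0$.
\end{lemma}
\begin{proof}
By measurable selection, $I_\nu(y^*)$ is the projection of $J_\nu(y^*)$. Hence $\sigma(\nu)>0$ implies \eqref{crit} by positive homogeneity. If $\sigma(\nu)=0$, there are unit vectors $y_k^*$ and elements $a_k\in J_\nu(y_k^*)$, $b_k\in D^*G(\ow,-\oy)(y_k^*)$ with $a_k+b_k=(x_k^*,z_k^*)$ and $z_k^*\to0$. Both multifunctions have closed graphs, and $\|a_k\|\le\ell$. If $\|x_k^*\|\to\infty$, then dividing $(b_k,y_k^*)$ by $\|x_k^*\|$ and passing to a limit contradicts (A3). So $\{x_k^*\}$ has a bounded subsequence, and passing to a limit along it violates \eqref{crit}.
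\end{proof}

A sample size bound has to use the criterion, since the Lipschitz-like property of $S$ alone gives none. This is seen from a variant of the construction in \cite{tr1}.

\begin{example}
Let $\xi_1,\xi_2,\ldots$ be the Rademacher functions on $T=[0,1]$, and let $A_k:=(2^{-k},2^{1-k})$. Take $G\equiv\{0\}$ and $\Phi_t(x,z):=z-x+\sum_k\xi_k(t)\int_0^z\mathbf 1_{A_k}(s)\,ds$. Then $S(x)=\{x\}$. For every $N$ there are almost surely infinitely many $k$ such that $\xi_k=-1$ at all the sample points. The sample average is constant in $z$ on these intervals $A_k$, so $S_{\hmu}$ breaks down near the origin.
\end{example}

\section{Empirical approximation of nonconvex Aumann integrals}\label{sec:upper}

By \eqref{margin}, stability passes to the sampled system once $I_{\hmu}$ is close to $I_\mu$. The law of large numbers for random sets \cite{av} does not give this. It treats repeated draws of an atom as separate summands, and its limit is $\co I_\mu(y^*)$. In $I_{\hmu}(y^*)$ each distinct scenario contributes one summand. The following deterministic lemma compares such integrals.

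\begin{lemma}\label{lem:round}
Let $t\mapsto K_t\subseteq\B$ be measurable with nonempty compact values and support functions $h_t$. Let $\nu$ and $\rho$ be admissible, let $H\subseteq T$ be finite, and put $\Delta:=\sup_{\|u\|\le1}\big|\int_{T\setminus H}h_t(u)\,(\nu-\rho)(dt)\big|$. Then
\[
\exc\Big(\int K_t\,\nu(dt),\int K_t\,\rho(dt)\Big)\le\Delta+\sum_{t\in H}|\nu_t-\rho_t|+2\Big(\sum_{t\notin H}\rho_t(\rho_t-\nu_t)_+\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $A$ be the countable set of atoms of $\rho$ outside $H$, and let $\rho^{\rm na}$ be the nonatomic part of $\rho$. Take a $\nu$-integrable selection $v$. After changing it on a $\nu$-null set we have $v(t)\in K_t$ for all $t\in A\cup H$.

We first remove the common mass. Let $\lambda$ be the measure on $A$ with $\lambda_t:=\min\{\nu_t,\rho_t\}$, and put $a:=\int_{T\setminus H}v\,d(\nu-\lambda)$. Since $\nu-\lambda\ge0$, every $u\in\B$ satisfies
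\[
\la u,a\ra\le\int_{T\setminus H}h_t(u)\,(\nu-\lambda)(dt)\le\int_{T\setminus H}h_t(u)\,(\rho-\lambda)(dt)+\Delta.
\]
The last integral is the support function of the compact convex set
\[
\int K_t\,\rho^{\rm na}(dt)+\sum_{t\in A}(\rho_t-\nu_t)_+\co K_t.
\]
Hence there are $b\in\int K_t\,\rho^{\rm na}(dt)$ and $c_t\in\co K_t$ such that the vector $a':=a-b-\sum_{t\in A}(\rho_t-\nu_t)_+c_t$ has norm at most $\Delta$.

Next we round. Let $X_t\in K_t$, $t\in A$, be independent random vectors defined as follows. With probability $\lambda_t/\rho_t$ put $X_t=v(t)$. Otherwise draw $X_t$ from a finitely supported distribution on $K_t$ with mean $c_t$. Then $\rho_t\E X_t=\lambda_tv(t)+(\rho_t-\nu_t)_+c_t$ and
\[
\E\|X_t-\E X_t\|^2\le\E\|X_t-v(t)\|^2\le4(\rho_t-\nu_t)_+/\rho_t.
\]
By independence, some realization satisfies
\[
\Big\|\sum_{t\in A}\rho_t(X_t-\E X_t)\Big\|^2\le4\sum_{t\in A}\rho_t(\rho_t-\nu_t)_+.
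\]
For this realization the point $v':=\sum_{t\in H}\rho_tv(t)+b+\sum_{t\in A}\rho_tX_t$ belongs to $\int K_t\,\rho(dt)$, and
\[
\int v\,d\nu-v'=a'+\sum_{t\in H}(\nu_t-\rho_t)v(t)-\sum_{t\in A}\rho_t(X_t-\E X_t).
\]
This gives the claimed estimate.
\end{proof}

We now apply the lemma to the error
\[
\err(\hmu):=\sup_{\|y^*\|=1}\haus\big(I_{\hmu}(y^*),I_\mu(y^*)\big).
\]
It is a random variable, since by \eqref{Klip} the supremum may be taken over a countable set.

\begin{theorem}\label{thm:rate}
Assume {\rm(A1)} and {\rm(A2)}, let $m,q\le d$, and let $\mu_t\le\eta$ for all $t\in T$. For every $\alpha\in(0,1)$ we have with probability at least $1-\alpha$ that
\[
\frac{\err(\hmu)}{\ell}\le C\sqrt{\frac{d+\log(1/\alpha)}N}+\min\Big\{3N^{-1/3},\ 3\Big(\frac\eta N\Big)^{1/4},\ \eta\sqrt d\Big\}.
\]
\end{theorem}
\begin{proof}
We may assume that $\ell=1$. Replacing one draw moves mass $1/N$ between two points and so changes each set $I_{\hmu}(y^*)$ with $\|y^*\|=1$ by at most $2/N$ in the Hausdorff distance. McDiarmid's inequality gives $\err(\hmu)\le\E\err(\hmu)+\sqrt{2\log(1/\alpha)/N}$ with probability at least $1-\alpha$. It remains to bound the expectation.

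Let $h_t(y^*,\cdot)$ be the support function of $K_t(y^*)$. For a measurable set $A\subseteq T$ put
\[
Z_A:=\sup_{\|y^*\|=1,\ \|u\|\le1}\Big|\int_Ah_t(y^*,u)\,(\hmu-\mu)(dt)\Big|.
\]
By \eqref{Klip}, $h_t$ is $1$-Lipschitz in each argument on this index set, and it vanishes for $u=0$. By Hoeffding's inequality, the process inside the absolute value has sub-Gaussian increments for the Euclidean metric multiplied by $C/\sqrt N$. For $\delta\le1$ the index set is covered by $(C/\delta)^{2d}$ balls of radius $\delta$. Dudley's inequality therefore yields the standard bound
\begin{equation}\label{dudley}
\E Z_A\le C\sqrt{d/N}.
\end{equation}
Put $Q:=\sum_{t\in T}(\hmu_t-\mu_t)^2$. An atom $t$ of $\mu$ satisfies $\E(\hmu_t-\mu_t)^2\le\mu_t/N$. The draws that are not atoms are almost surely distinct, and each contributes $1/N^2$ to $Q$. Thus
\begin{equation}\label{Q}
\E Q\le1/N\quad\text{and}\quad\E|\hmu_t-\mu_t|\le\sqrt{\mu_t/N}\ \text{ for every atom }t\text{ of }\mu.
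\end{equation}

Let $\tau:=\min\{\eta,N^{-1/3}\}$ and $H:=\{t\mid\mu_t>\tau\}$, and put $R:=\sum_{t\notin H}\mu_t|\hmu_t-\mu_t|$. Both $\sum_{t\notin H}\mu_t(\mu_t-\hmu_t)_+$ and $\sum_{t\notin H}\hmu_t(\hmu_t-\mu_t)_+$ are at most $R+Q$. Lemma~\ref{lem:round}, applied in both directions, gives
\[
\err(\hmu)\le Z_{T\setminus H}+\sum_{t\in H}|\hmu_t-\mu_t|+2\sqrt{R+Q}.
\]
By \eqref{Q} we have $\E R\le\sum_{t\notin H}\mu_t\sqrt{\mu_t/N}\le\sqrt{\tau/N}$. If $\tau=\eta$, then $H$ is empty. Otherwise $\tau=N^{-1/3}$, and
\[
\E\sum_{t\in H}|\hmu_t-\mu_t|\le\sum_{t\in H}\frac{\mu_t}{\sqrt{\tau N}}\le N^{-1/3}=\Big(\frac\tau N\Big)^{1/4}.
\]
In both cases $\E\err(\hmu)\le C\sqrt{d/N}+3(\tau/N)^{1/4}$. This accounts for the first two entries of the minimum.

For the third entry, note that the convex hulls of $I_{\hmu}(y^*)$ and $I_\mu(y^*)$ are within Hausdorff distance $Z_T$. For both measures, the right-hand side of \eqref{sfs} is at most $\eta\sqrt d+\sqrt Q$. Hence $\err(\hmu)\le Z_T+\eta\sqrt d+\sqrt Q$, and \eqref{dudley} and \eqref{Q} complete the proof.
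\end{proof}

The next statement collects the consequences for stability.

\begin{corollary}\label{cor:upper}
Assume {\rm(A1)--(A3)}. Let $m,q\le d$, $\kappa\ge1$, $\alpha\in(0,1)$, and $\mu_t\le\eta$ for all $t$.
\begin{itemize}
\item[\bf(i)] We have $\err(\hmu)\le\ell/(3\kappa)$ with probability at least $1-\alpha$ whenever
\begin{equation}\label{Nup}
N\ge C\Big(\kappa^2\big(d+\log(1/\alpha)\big)+\min\{\kappa^3,\eta\kappa^4\}\Big).
\end{equation}
If $\eta\kappa\sqrt d\le1/4$, the minimum in \eqref{Nup} may be omitted.
\item[\bf(ii)] On the event in {\rm(i)}, if the condition number is at most $\kappa$, then $\sigma(\hmu)\ge2\ell/(3\kappa)$ and $S_{\hmu}$ is Lipschitz-like around $\ow$. On the same event, if $S$ is not Lipschitz-like around $\ow$, then $\sigma(\hmu)\le\ell/(3\kappa)$.
\item[\bf(iii)] If the condition number is at most $\kappa$, there is a probability measure $\nu$ supported on at most $C\kappa^2d$ points such that $S_\nu$ is Lipschitz-like around $\ow$.
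\end{itemize}
\end{corollary}
\begin{proof}
Assertion (i) follows from Theorem~\ref{thm:rate}. Assertion (ii) follows from \eqref{margin}, Lemma~\ref{lem:margin} and Proposition~\ref{prop:mp}.

To prove (iii), let $H:=\{t\mid\mu_t>(8\kappa)^{-2}\}$, so that $|H|\le64\kappa^2$. If $\mu(H)=1$, take $\nu=\mu$. Otherwise let $\nu$ agree with $\mu$ on $H$, and spread the remaining mass evenly over $N$ independent draws from $\mu$ conditioned on $T\setminus H$. Apply Lemma~\ref{lem:round} to the sets $K_t(y^*)/\ell$ with $\rho=\mu$. The second term of its estimate vanishes, and the third is at most $2(\sum_{t\notin H}\mu_t^2)^{1/2}\le1/(4\kappa)$. Take $N=\lceil C\kappa^2d\rceil$. By \eqref{dudley} for the conditional measure, some realization makes the first term at most $1/(4\kappa)$ for all unit $y^*$. Then $\sigma(\nu)\ge\ell/(2\kappa)>0$ by \eqref{margin}.
\end{proof}

\begin{remark}
If all the mappings $\Phi_t$ are continuously differentiable, then $\err(\hmu)$ is the spectral norm of $\int\nabla_z\Phi_t(\ow)\,(\hmu-\mu)(dt)$. The matrix Bernstein inequality \cite{tropp} then allows \eqref{Nup} to be replaced by $N\ge C\kappa^2\log(2d/\alpha)$. The next two sections show that for piecewise linear integrands neither the cubic term nor the linear dependence on $d$ can be improved.
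\end{remark}

\section{Lower bounds for stochastic constraint systems}\label{sec:atoms}

This section studies one inequality constraint with finitely many scenarios. The first subsection concerns its sample average approximation, and the second concerns arbitrary tests of its stability.

Fix integers $q\ge1$ and $r=2p+1\ge3$, and let $T:=\{1,\ldots,q\}\times\{1,\ldots,r\}$. For $z\in\R^q$ and $x=(x_0,(x_t)_{t\in T})$ define
\begin{equation}\label{sites}
\Phi_t(x,z):=x_0-|z_i-x_t|+\frac{|z_i|}{2r}\ \text{ for }t=(i,j),\qquad G\equiv\R_+,\qquad\ow=0.
\end{equation}
Thus $S_\nu(x)=\{z\mid\sum_t\nu_t\Phi_t(x,z)\le0\}$, and the standing assumptions hold with $\ell=2$. For $q=1$ the constraint bounds from below the mean distance between $z$ and $r$ sites on a line. The criterion turns out to be both necessary and sufficient for this system.

\begin{lemma}\label{lem:sites}
For a probability measure $\nu$ on $T$ put
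\[
\gamma_i(\nu):=\min_{\ve\in\{-1,1\}^r}\Big|\sum_{j=1}^r\ve_j\nu_{ij}\Big|-\frac1{2r}\sum_{j=1}^r\nu_{ij},\qquad i=1,\ldots,q.
\]
Then $\sigma(\nu)^2=\sum_i\gamma_i(\nu)_+^2$. If $\gamma_i(\nu)\le0$ for all $i$, then $S_\nu$ breaks down near the origin.
\end{lemma}
\begin{proof}
We have $W(1)=\{0\}$ and $W(-1)=\emptyset$. Since $\Phi_t$ is separable in the coordinates $x_0$, $z_i-x_t$ and $z_i$,
\[
K_t(1)=\Big(\{-1,1\}+\Big[-\frac1{2r},\frac1{2r}\Big]\Big)e_i,
\]
where $e_i$ is the $i$th coordinate vector. So $I_\nu(1)$ is a product of $q$ subsets of $\R$, the $i$th of which is at distance $\gamma_i(\nu)_+$ from zero. This proves the formula.

Suppose that all $\gamma_i(\nu)\le0$, and let $\ve_{ij}$ be minimizing signs. For $\delta>0$ put $x_0:=\delta$ and $x_{ij}:=\delta\ve_{ij}$. Whenever $\|z\|_\infty\le\delta$ we have
\[
\sum_t\nu_t\Phi_t(x,z)=\sum_{i=1}^q\Big(z_i\sum_j\ve_{ij}\nu_{ij}+\frac{|z_i|}{2r}\sum_j\nu_{ij}\Big)\ge0,
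\]
with equality at $z=0$. Hence $0\in S_\nu(x)$, while any increase of $x_0$ leaves no solution with $\|z\|_\infty\le\delta$. Since $\delta$ is arbitrary, $S_\nu$ breaks down.
\end{proof}

\subsection{Sample average approximation}

Under the uniform measure the system is stable because a sum of an odd number of signs cannot vanish. A sample destroys this when the errors in the individual weights, suitably signed, add up to one whole weight.

\begin{theorem}\label{thm:cubic}
Let $\mu$ be uniform on $T$. Then system \eqref{sites} has condition number $4r\sqrt q$. For every $N\le qr^3/144$, the map $S_{\hmu}$ breaks down near the origin with probability at least
\[
1-\frac{25q^2r^2}{N}-\frac{200q}{r}.
\]
\end{theorem}
\begin{proof}
Since $r$ is odd, $\gamma_i(\mu)=1/(2qr)$ for all $i$. Lemma~\ref{lem:sites} gives $\sigma(\mu)=1/(2r\sqrt q)$, which is the first assertion.

Let $n_{ij}:=N\hmu_{ij}$ and $\lambda:=N/(qr)$. We may assume that $N>25q^2r^2$, so $1\le\lambda\le r^2/144$. Put $V_i:=\sum_{j=1}^p|n_{i,2j-1}-n_{i,2j}|$, and consider the event
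\begin{equation}\label{event}
|n_{ij}-\lambda|\le\lambda/5\ \text{ for all }i,j,\qquad V_i\ge6\lambda/5\ \text{ for all }i.
\end{equation}
Suppose that it occurs, and fix $i$. Giving opposite signs to the members of each pair $(2j-1,2j)$ and the sign $+$ to the index $r$, we obtain all the signed sums
\[
n_{ir}+\sum_{j=1}^p\pm|n_{i,2j-1}-n_{i,2j}|.
\]
This expression is positive when all its signs are $+$ and nonpositive when all are $-$. Changing one sign changes it by at most $4\lambda/5$. So one of its values has modulus at most $2\lambda/5\le\frac1{2r}\sum_jn_{ij}$. Thus $\gamma_i(\hmu)\le0$ for all $i$, and $S_{\hmu}$ breaks down by Lemma~\ref{lem:sites}.

It remains to estimate the probability of \eqref{event}. As $\Var n_{ij}\le\lambda$, Chebyshev's inequality shows that its first part fails with probability at most $25qr/\lambda=25q^2r^2/N$.

Each difference $X=n_{i,2j-1}-n_{i,2j}$ is a sum of $N$ independent symmetric variables with values in $\{-1,0,1\}$. It satisfies $\E X^2=2\lambda$ and $\E X^4\le2\lambda+12\lambda^2\le16\lambda^2$. By H\"older's inequality,
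\[
\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge\sqrt{\lambda/2}.
\]
Since $p\ge r/3$, we get $\E V_i\ge r\sqrt\lambda/5$, whereas $6\lambda/5\le r\sqrt\lambda/10$. Removing or adding a draw changes $V_i$ by at most one, and only if the first coordinate of that draw is $i$. The Efron--Stein inequality therefore gives $\Var V_i\le2N/q=2r\lambda$. By Chebyshev's inequality, $\PP(V_i<6\lambda/5)\le200/r$. Summing over $i$ completes the proof.
\end{proof}

For $q=1$ the condition number is $4r$, and the probability of breakdown tends to one if $N/r^2\to\infty$ and $N\le r^3/144$. This happens although each of the $r$ scenarios is drawn many times.

\begin{remark}
The number of parameters in \eqref{sites} can be reduced to three. Replace $x_t$ by $a_t(x_1,x_2)$, where the functions $a_t$ are $1$-Lipschitz, piecewise linear and positively homogeneous, and realize each pattern of strict signs on one of $2^{qr}$ rays. The sum rule and the rule for a minimum keep $K_t(1)$ inside the set displayed above, so the margin does not decrease. For the breakdown, choose $(x_1,x_2)$ on the ray with the required signs, put $x_0:=\sum_t\nu_t|a_t|$, and take $\|z\|_\infty\le\min_t|a_t|$.
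\end{remark}

\subsection{Arbitrary tests of stability}

One may ask whether the cubic cost is only a defect of the empirical weights. Suppose that the system is known except for $\mu$, and that its stability is to be decided from a sample. By Corollary~\ref{cor:upper}(ii), comparing $\sigma(\hmu)$ with $\ell/(2\kappa)$ separates well-conditioned systems from unstable ones using $C\kappa^3$ draws when $m=q=1$. We show that no method can save more than a logarithm.

The proof reduces the question to estimating an $\ell^1$ distance, for which lower bounds of this type are known \cite{jhw,vv}. It uses Paninski's paired perturbations \cite{pan} and the method of two priors with matching moments \cite{cl,lns}. We give the argument in full.

\begin{theorem}\label{thm:test}
Let $\kappa\ge C$, and consider \eqref{sites} with $q=1$ and with $r$ the largest odd integer not exceeding $\kappa/32$. Suppose that a possibly randomized test, given $N$ independent draws from an unknown measure $\mu$ on $T$, has the following properties:
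\begin{itemize}
\item[\bf(a)] it accepts with probability at least $2/3$ whenever the condition number is at most $\kappa$;
\item[\bf(b)] it rejects with probability at least $2/3$ whenever $S_\mu$ breaks down near the origin.
\end{itemize}
Then $N\ge c\kappa^3/\log\kappa$.
\end{theorem}
\begin{proof}
{\em Step 1: two distributions with equal moments.} Let $k:=\lceil2\log_2r\rceil$ and
\[
\Theta(s):=\prod_{i=1}^k\Big(1-\frac{s^2}{100i^2}\Big),\qquad\Pi(s):=s\,\Theta(s)(1-s^2)\Big(1-\frac{s^2}4\Big).
\]
Let $\omega$ be the signed measure with mass $\omega_s:=1/\Pi'(s)$ at each of the $2k+5$ roots of $\Pi$. It is a multiple of the divided difference on these roots, so it annihilates all polynomials of degree at most $2k+3$. Since $0.93\le\Theta(2)\le\Theta(1)\le1$, we have
\[
\omega_0=1,\qquad\omega_{\pm1}=-\frac2{3\Theta(1)}\le-\frac23,\qquad0<\omega_{\pm2}=\frac1{6\Theta(2)}\le0.18.
\]
For $1\le|i|\le k$, the derivative of $s\,\Theta(s)$ at $10i$ has modulus $(k+i)!\,(k-i)!/(k!)^2\ge1$. Hence
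\[
|\omega_{10i}|\le\frac1{(100i^2-1)(25i^2-1)}\le\frac1{2000i^4}.
\]
The positive and negative parts of $\omega$ thus satisfy $\int|s|\,d\omega^+\le3/4$ and $\int|s|\,d\omega^-\ge4/3$. They have the same total mass, which is at most $1+3/4$. Normalize them to probability measures $\pi_0$ and $\pi_1$, respectively. These are supported in $[-10k,10k]$ and have equal moments up to order $k$. The numbers $m_b:=\int|s|\,d\pi_b$ satisfy $m_1\ge2/3$ and $m_0\le\frac9{16}m_1$.

{\em Step 2: two priors.} For $b\in\{0,1\}$ draw $s_1,\ldots,s_p$ independently from $\pi_b$. Put $a_j:=s_j/(3pm_1)$, so that $|a_j|\le\beta:=5k/p$. We take $\kappa$ so large that $\beta\le1/4$. Identify $T$ with $\{1,\ldots,r\}$, and define
\[
\mu_{2j-1}:=\frac{1+a_j}r,\qquad\mu_{2j}:=\frac{1-a_j}r,\qquad\mu_r:=\frac1r,\qquad A:=2\sum_{j=1}^p|a_j|.
\]
If $A\le7/16$, then $\gamma_1(\mu)\ge(1-A-\frac12)/r\ge1/(16r)$, and the condition number is at most $32r\le\kappa$. If $A\ge1/2$, consider the numbers $1+2\sum_j\pm|a_j|$, which are $r$ times signed sums of the weights. Changing one sign at a time takes them from $1+A$ to $1-A\le1/2$ in steps of size at most $4\beta\le1$. One of them lies in $[-1/2,1/2]$, so $S_\mu$ breaks down by Lemma~\ref{lem:sites}.

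We have $\E A\le3/8$ for $b=0$ and $\E A=2/3$ for $b=1$. In both cases $\Var A\le4p\beta^2\to0$ as $\kappa\to\infty$. Let $P_b$ be the law of the sample when $\mu$ is drawn from prior $b$. By (a) and (b), the test accepts with probability at least $2/3-o(1)$ under $P_0$ and at most $1/3+o(1)$ under $P_1$. For large $\kappa$, the total variation distance between $P_0$ and $P_1$ is therefore at least $1/4$.

{\em Step 3: the distance is small.} Encode each draw by a label, which names its pair or the point $r$, and by a sign, which names the member of the pair. The law of the labels does not depend on $\mu$. Given the labels, the strings of signs of different pairs are independent under $P_b$. If pair $j$ is drawn $n$ times, its string has the density
\[
f_b(\ve)=\E_b\prod_{i=1}^n(1+a_j\ve_i)
\]
with respect to the uniform measure on $\{-1,1\}^n$. Expanding the product and using Parseval's identity and Step~1, we get
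\[
\|f_0-f_1\|_{L^2}^2=\sum_{i>k}\binom ni\big(\E_0a_j^i-\E_1a_j^i\big)^2\le4\sum_{i>k}\binom ni\beta^{2i}.
\]
The number $n$ is binomial with parameters $N$ and $2/r$. So $\E\binom ni=\binom Ni(2/r)^i\le(2eN/(rk))^i$ for $i>k$.

Suppose that $N\le rp^2/(200ek)$. Then $2eN\beta^2/(rk)\le1/4$, and the expectation of the last display is at most $4^{1-k}$. Total variation is subadditive over independent blocks and is at most half the $L^2$ distance of the densities. Thus the distance between $P_0$ and $P_1$ is at most $p2^{-k}\le1/r$, contrary to Step~2. Hence $N>rp^2/(200ek)\ge c\kappa^3/\log\kappa$.
\end{proof}

\section{Lower bounds for stochastic variational systems}\label{sec:eq}

We now turn to the quadratic term in \eqref{Nup}. It is attained on a nonatomic space by square systems of equations, that is, by variational inequalities over the whole space. As in Feldman's lower bound for empirical risk minimization \cite{fel}, exponentially many nearly orthogonal directions each give the sample a chance to fail. Here they must be combined so that the coderivative criterion still holds.

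Let $d\ge1$ and $M:=\lfloor e^{d/16}\rfloor$. There are unit vectors $b_1,\ldots,b_M\in\R^d$ with $|\la b_i,b_j\ra|\le1/2$ for $i\ne j$. Indeed, a pair of normalized random sign vectors violates this bound with probability at most $2e^{-d/8}$, and $M(M-1)e^{-d/8}<1$. For $s\in\R$ and $z\in\R^d$ put
\[
\varphi_j(s,z):=\Big(\min\Big\{\la b_j,z\ra-s,\ \frac12\min_{i\ne j}\big(s-\la b_i,z\ra\big)\Big\}\Big)_+,
\]
where an empty minimum is $+\infty$.

Let $\mu$ be the Lebesgue measure on $T=[0,1]$, let $\kappa\ge240$, and put $\ve:=60/\kappa\le1/4$. Given measurable functions $\xi_j\colon T\to\{-1,1\}$, set $c_j(t):=1+(\xi_j(t)-\ve)/10\in[7/8,11/10]$. With the parameter $x=(x',s)\in\R^d\times\R$, define
\begin{equation}\label{eqs}
\Phi_t(x,z):=z-x'-\sum_{j=1}^Mc_j(t)\varphi_j(s,z)\,b_j,\qquad G\equiv\{0\},\qquad\ow=0.
\end{equation}
In this section we also use \eqref{Snu} for finitely supported {\em signed} measures of total mass one.

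\begin{lemma}\label{lem:eqs}
The following assertions hold for system \eqref{eqs}.
\begin{itemize}
\item[\bf(i)] If $\int\xi_j\,d\mu\le\ve/2$ for all $j$, then its condition number is at most $\kappa$.
\item[\bf(ii)] Let $\nu$ be a finitely supported signed measure of total mass one. If $\int\xi_j\,d\nu\ge\ve$ for some $j$, then $S_\nu$ breaks down near the origin.
\end{itemize}
\end{lemma}
\begin{proof}
The sets $\{\varphi_j>0\}$ are pairwise disjoint. So the piecewise linear mapping $\Phi_t$ is Lipschitz with constant $\sqrt2+\frac{11}{10}\sqrt2<3=:\ell$. Almost everywhere, its Jacobian in $z$ is one of the matrices
\[
{\rm Id},\qquad{\rm Id}-c_i(t)b_ib_i^\top,\qquad{\rm Id}+\tfrac12c_i(t)b_ib_k^\top\quad(k\ne i).
\]
Fix a unit vector $y^*$, and let $j$ maximize $|\la y^*,b_j\ra|$. For $i\ne j$ we have
\[
\la y^*,b_i\ra^2+\la y^*,b_j\ra^2\le1+|\la b_i,b_j\ra|\le3/2,
\]
whence $\la y^*,b_i\ra^2\le3/4$. Since $\frac34\cdot\frac{11}{10}<\frac78\le c_j(t)$, each listed matrix $A$ satisfies $\la y^*,Ay^*\ra\ge1-c_j(t)$. The set $K_t(y^*)$ lies in the convex hull of the vectors $A^\top y^*$, because the limiting subdifferential is contained in Clarke's. As $j$ does not depend on $t$, every $v\in I_\mu(y^*)$ satisfies
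\[
\la v,y^*\ra\ge1-\int c_j\,d\mu\ge\ve/20.
\]
Since $W(y^*)=\{0\}$, we get $\sigma(\mu)\ge\ve/20=\ell/\kappa$. This proves (i).

In (ii) we have $\bar c:=\int c_j\,d\nu\ge1$. Fix $\delta>0$, take $s=\delta$, and let $\|z-\delta b_j\|\le\delta/8$. Put $\theta:=\la b_j,z\ra-\delta$. Then $|\theta|\le\delta/8$ and $\delta-\la b_i,z\ra\ge3\delta/8$ for $i\ne j$. Hence $\varphi_j(\delta,z)=\theta_+$, and all the other $\varphi_i(\delta,z)$ vanish. The equation becomes $x'=z-\bar c\,\theta_+b_j$, which forces
\[
\la b_j,x'\ra=\delta+\theta-\bar c\,\theta_+\le\delta.
\]
So $z=\delta b_j$ is a solution for $x'=\delta b_j$, while for $x'=\delta'b_j$ with $\delta'>\delta$ there is no solution within distance $\delta/8$ of it.
\end{proof}

We also need a known lower bound for the tails of Rademacher sums; compare \cite{ms}.

\begin{lemma}\label{lem:tail}
Let $0<\theta\le1/2$, let $L\ge1$ be an integer, and let $N\le L/(8\theta^2)$. For any $a\in\R^N$ and independent uniform signs $\zeta_1,\ldots,\zeta_N$ we have $\PP\big(\sum_ia_i\zeta_i\ge\theta\|a\|_1\big)\ge11^{-L}$.
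\end{lemma}
\begin{proof}
Split the indices into at most $L$ blocks of size at most $\lfloor1/(4\theta^2)\rfloor$. Let $a'$ be the restriction of $a$ to a block, and let $X$ be the corresponding partial sum. Since $\E X^4\le3\|a'\|^4$, the Paley--Zygmund inequality and symmetry give $\PP(X\ge\|a'\|/2)\ge3/32>1/11$. Moreover, $\|a'\|/2\ge\theta\|a'\|_1$ by the Cauchy--Schwarz inequality. The blocks are independent, so the claim follows.
\end{proof}

The second assertion of the next theorem uses a random sign matrix, as in the lower bound of Klein and Young \cite{ky} for sparse strategies in matrix games.

\begin{theorem}\label{thm:quad}
Let $\kappa\ge240$ and $d\ge1$. In each of the following cases the functions $\xi_j$ can be chosen so that system \eqref{eqs} has condition number at most $\kappa$ and the stated property.
\begin{itemize}
\item[\bf(i)] If $0<\alpha\le1/40$, then for some $N\ge c\kappa^2(d+\log(1/\alpha))$ the map $S_{\hmu}$ breaks down near the origin with probability greater than $\alpha$.
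\item[\bf(ii)] If $d\ge C\log\kappa$, then $S_\nu$ breaks down near the origin for every signed measure $\nu$ of total mass one supported on at most $c\kappa^2d$ points.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), let $\xi_1,\ldots,\xi_M$ be Rademacher functions. They have mean zero, so Lemma~\ref{lem:eqs}(i) applies. Put
\[
L:=\big\lfloor\log_{11}\big(M/(3\alpha)\big)\big\rfloor\ge1,\qquad N:=\lfloor L/(8\ve^2)\rfloor.
\]
Since $M\ge e^{d/16}/2$, we have $\log(M/(3\alpha))\ge d/16+\frac12\log(1/\alpha)$. Hence $N\ge c\kappa^2(d+\log(1/\alpha))$. The $M$ events $\{\int\xi_j\,d\hmu\ge\ve\}$ are independent. By Lemma~\ref{lem:tail}, each has probability at least $11^{-L}\ge3\alpha/M$. One of them occurs with probability at least $1-e^{-3\alpha}>\alpha$, and Lemma~\ref{lem:eqs}(ii) gives the claim.

For (ii), put
\[
k:=\lceil8\ve^{-2}\log(4M)\rceil,\qquad L:=\big\lfloor\tfrac12\log_{11}M\big\rfloor,\qquad N:=\lfloor L/(32\ve^2)\rfloor.
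\]
If $C$ is large, then $L\ge2$ and $c\kappa^2d\le N\le k\le\kappa^2d$. Let $(\zeta_{ij})$ be a $k\times M$ matrix of independent uniform signs. By Hoeffding's inequality, all its column means are at most $\ve/2$ with probability at least $1-Me^{-k\ve^2/8}\ge3/4$.

Consider the set of $a\in\R^k$ with $\|a\|_1=1$ and at most $N$ nonzero entries. By the volume bound, it contains an $\ve$-net for the $\ell^1$ norm with at most $(3k/\ve)^N$ elements. Apply Lemma~\ref{lem:tail} with $\theta=2\ve$ to an element $a$ of this net. The probability that $\sum_ia_i\zeta_{ij}<2\ve$ for all $j$ is at most $\exp(-11^{-L}M)\le e^{-\sqrt M}$. When $d\ge C\log\kappa$ with $C$ large,
\[
N\log(3k/\ve)\le\kappa^2d\log(\kappa^3d)\le\tfrac12e^{d/32}-1\le\sqrt M-1.
\]
So the probability that some element of the net fails is at most $1/e$. Consequently there is a sign matrix whose column means are at most $\ve/2$ and which satisfies
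\begin{equation}\label{sparse}
\max_j\sum_ia_i\zeta_{ij}\ge\ve\|a\|_1\quad\text{for all }a\in\R^k\text{ with at most }N\text{ nonzero entries}.
\end{equation}

Divide $[0,1]$ into $k$ equal intervals, and let $\xi_j:=\zeta_{ij}$ on the $i$th of them. Lemma~\ref{lem:eqs}(i) bounds the condition number. If $\nu$ has total mass one and at most $N$ support points, let $a_i$ be its mass on the $i$th interval. Then $\|a\|_1\ge1$, and \eqref{sparse} and Lemma~\ref{lem:eqs}(ii) show that $S_\nu$ breaks down.
\end{proof}

\section{Sharp scenario complexity}\label{sec:sharp}

In this last section we match the upper and lower bounds. Let $\mathcal C(\kappa,d,\eta)$ be the class of systems satisfying (A1)--(A3) with $m,q\le d$, with condition number at most $\kappa$, and with $\mu_t\le\eta$ for all $t$. The number of parameters is unrestricted. Thus $\eta=0$ gives the nonatomic measures and $\eta=1$ gives all measures.

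Let $N_{\rm saa}$ be the least integer such that, for every system in this class and every $N\ge N_{\rm saa}$, the map $S_{\hmu}$ is Lipschitz-like around $\ow$ on an event of probability at least $1-\alpha$. Let $N_{\rm opt}$ be the least integer such that every system in the class admits a probability measure $\nu$ with at most $N_{\rm opt}$ support points for which $S_\nu$ is Lipschitz-like around $\ow$.

\begin{theorem}\label{thm:main}
Let $\kappa\ge240$, $d\ge1$, $\eta\in[0,1]$, and $0<\alpha\le1/40$.
\begin{itemize}
\item[\bf(i)] If $\eta\kappa\sqrt d\le1/4$, in particular for nonatomic measures, then
\[
N_{\rm saa}\asymp\kappa^2\big(d+\log(1/\alpha)\big).
\]
\item[\bf(ii)] If $\eta\kappa\sqrt d\ge8$, then
\[
N_{\rm saa}\asymp\min\{\kappa^3,\eta\kappa^4\}+\kappa^2\big(d+\log(1/\alpha)\big).
\]
In particular, $N_{\rm saa}\asymp\kappa^3+\kappa^2(d+\log(1/\alpha))$ when all measures are allowed.
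\item[\bf(iii)] If $d\ge C\log\kappa$, then $N_{\rm opt}\asymp\kappa^2d$ for every $\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
All the upper bounds are contained in Corollary~\ref{cor:upper}. The systems of Theorem~\ref{thm:quad} belong to $\mathcal C(\kappa,d,\eta)$ for every $\eta$. They give the lower bounds in (i) and (iii), and the quadratic term in (ii). It remains to obtain the minimum in (ii).

Put $q:=\lceil64/(\eta\kappa)^2\rceil$. Then $q\le d$ and $\sqrt q\le1+8/(\eta\kappa)$, so
\[
\kappa^3/\sqrt q\ge\tfrac19\min\{\kappa^3,\eta\kappa^4\}.
\]
It suffices to show that $N_{\rm saa}\ge c\kappa^3/\sqrt q$. If $\kappa<120000\,q^{3/2}$, then $\kappa^3/\sqrt q\le C\kappa^2d$, and this follows from the quadratic bound.

Otherwise let $r$ be the largest odd integer not exceeding $\kappa/(4\sqrt q)$. Then $r\ge\kappa/(8\sqrt q)\ge15000q$. The system of Theorem~\ref{thm:cubic} has condition number $4r\sqrt q\le\kappa$, and its atoms have mass $1/(qr)\le8/(\kappa\sqrt q)\le\eta$. So it belongs to $\mathcal C(\kappa,d,\eta)$. For $N:=\lfloor qr^3/144\rfloor\ge qr^3/288$, its sample average approximation breaks down with probability at least $1-7400q/r>1/2$. Therefore $N_{\rm saa}>N\ge c\kappa^3/\sqrt q$.
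\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}, atoms do not affect the order of the sample size when their masses are at most $1/(4\kappa\sqrt d)$, and they cost the full cubic term when masses $8/\kappa$ are allowed. In the window $1/4<\eta\kappa\sqrt d<8$ we only know that $N_{\rm saa}$ lies between the orders in (i) and (ii). We have not determined $N_{\rm opt}$ for $d<C\log\kappa$, nor whether some test achieves the logarithmic saving that Theorem~\ref{thm:test} leaves possible. Set-valued integrands, which \cite{mp} also allows, are not treated here.
\end{remark}

\end{document}
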